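# THE TIMING OF JUMPS IN OPTIMAL IMPULSIVE CONTROL PROBLEMS WITH MEASURABLE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the maximum principle of Silva and Vinter for measure-driven systems whose drift is measurable in time and Lipschitz in the state. The new conditions compare the Hamiltonian inside a jump with its values at the two ends, through averages over short time intervals. They hold at every *regular* jump: roughly, one near which the drift is integrably bounded and the impulsive coefficient is continuous and of bounded variation in time, uniformly in the state. Each jump is first divided, arbitrarily, into a part to be advanced and a part to be delayed. If transversality is expressed by Clarke gradients and a Boltyanskii tent, one costate serves all points of all regular jumps. If it is expressed by limiting normals, one costate serves one prescribed point in each part, and an example shows that two are impossible. The measures may be vector valued.

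**Key words.** impulsive control, maximum principle, measurable time dependence, essential values, nonsmooth analysis

**AMS subject classifications.** 49N25, 49K15, 49J52

## 1. Introduction

This paper concerns the times at which an optimal trajectory may jump. The problem is

$$
(P)\quad\begin{cases}\text{Minimize } h(x(0),x(1))\\ \text{subject to } dx(t)=f(t,x(t),u(t))\,dt+G(t,x(t))\,\mu(dt),\quad t\in[0,1],\\ (x(0),x(1))\in C,\quad u(t)\in U_t\ \text{a.e.},\quad \mu\text{ takes values in }\mathcal K .\end{cases}
$$

Here $x(t)\in\mathbb R^n$, the sets $U_t$ are the sections of a set $U\subset[0,1]\times\mathbb R^m$, and $\mathcal K\subset\mathbb R^{m'}$ is a closed convex cone. Trajectories are understood through graph completions [4].

When the data are Lipschitz in time and $U_t$ is constant, time can be made a state variable [12, 11]. The resulting maximum principle includes a costate for time. For autonomous data this costate forces the Hamiltonian to be equal at the two ends of a jump at an interior time, and no larger in between. The condition expresses that nothing is gained by performing part of the jump a little earlier or later.

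Silva and Vinter [14, Theorem 4.2] proved a maximum principle for $\mathcal K=[0,\infty)$ in which $f$ and $U_t$ are only measurable in time. It has no counterpart of this condition, and Example 7.1 shows that information is lost. Later work has treated vector measures, state constraints, Lie brackets and delays; see [1, 2, 8] and their references. To our knowledge, conditions on the drift Hamiltonian along a jump have remained confined to data that are regular in time. The closest results for measurable data are the essential value conditions for free end-times [6] and for multiprocesses [7]. They govern finitely many switching times, and so correspond to moving finitely many jumps as a whole.

We obtain such conditions for measurable drifts, at all regular jumps (Definition 3.1) simultaneously.

- Theorem 4.2 contains [14, Theorem 4.2], with the same transversality condition and an arbitrary closed set $C$. It adds a timing condition at two prescribed points of each regular jump, one for advancing and one for delaying.
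- Theorem 4.1 gives a stronger timing condition at every point of each regular jump, after a choice of which points are advanced and which are delayed. It expresses transversality by Clarke gradients and a tent. For convex $C$ and smooth or convex $h$, this is again the condition of [14].
- Examples 7.2–7.4 show that the choice cannot be dispensed with, that one-sided Dini averages cannot be used, and that limiting transversality is incompatible with two prescribed points on each side.

Both theorems reduce to the classical jump condition for smooth data. They also allow vector measures and a Borel time dependence of $G$, but these extensions are minor by comparison. We do not treat state constraints or bracket conditions.

The proofs rest on a variation that cuts a jump into pieces and lets the drift act between them. For smooth data this is a needle variation of the reparameterized problem. For measurable data, lengthening one pause displaces the others, with a first order effect that cannot be controlled infinitesimally. We therefore prove Theorem 4.1 by a fixed point argument in the tradition of Halkin [9] and Sussmann [15]. Theorem 4.2 is proved with Ekeland's theorem, as in [14], and mollification, as in Warga [17]. Bressan [3] showed earlier, in a different setting, that conclusions of these two types cannot always be merged.

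We write $N_C$ and $\partial$ for the limiting normal cone and subdifferential, $\partial^c$ for Clarke's gradient or Jacobian, $d_C$ for the distance to $C$, and $T^\circ$ for the polar of a cone $T$. Standard facts of nonsmooth analysis and measurable selection are taken from [5, 13, 16]. The letter $L$ denotes various constants.

## 2. Change of variables

The following hypotheses are in force throughout.

- **(H1)** $f(\cdot,x,\cdot)$ is $\mathcal L\times\mathcal B$-measurable, and $f(t,\cdot,u)$ is Lipschitz with constant $K_f(t)$, where $K_f\in L^1$.
- **(H2)** $G(\cdot,x)$ is Borel, $G(\cdot,0)$ is bounded, and $G(t,\cdot)$ is Lipschitz with constant $K_G$.
- **(H3)** $U$ is Borel, $C$ is closed, and $h$ is locally Lipschitz.

A *conventional control* is a measurable function $u$ with $u(t)\in U_t$ a.e. and $f(\cdot,0,u(\cdot))\in L^1$. A *clock* is an absolutely continuous nondecreasing map $\theta$ of some interval $[0,S]$ onto $[0,1]$. For $w\in L^1([0,S];\mathcal K)$ put

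$$F_{\theta,u,w}(s,x):=f(\theta(s),x,u(\theta(s)))\dot\theta(s)+G(\theta(s),x)w(s).$$

A *process* is a quadruple $(\theta,u,w,y)$ with $\dot y=F_{\theta,u,w}(s,y)$. Its measure $\mu$ is the image of $w\,ds$ under $\theta$. Problem (P) is to minimize $h(y(0),y(S))$ over processes with $(y(0),y(S))\in C$.

For $\mathcal K=[0,\infty)$, parameterizing a process proportionally to $\theta+\int w$ produces the graph completion of $\mu$. By [14, Proposition 3.1], (P) is then the problem posed there over robust solutions.

Fix a minimizer $(\bar\theta,\bar u,\bar w,\bar y)$, with vector field $\bar F$ and endpoints $\bar e=(\bar y(0),\bar y(S))$. Let $B$ be the closed ball of radius $\|\bar y\|_\infty+2$ about the origin. A *jump at $t$* is a nondegenerate interval $[a,b]=\bar\theta^{-1}(t)$.

Let $\mathcal A$ be the set of measurable selections $A(s)\in\partial_x^c\bar F(s,\bar y(s))$. It is convex, and it is compact and metrizable in the weak topology of $L^1$. The solution of

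$$-\dot q=qA \tag{2.1}$$

depends continuously, in the uniform norm, on $(A,q(S))\in\mathcal A\times\mathbb R^n$.

We may insert into $[0,S]$ finitely many *idle intervals*, on which $\bar\theta$ and $\bar y$ are constant and $\bar w=0$. The process remains a minimizer. Solutions of (2.1) are constant on these intervals, so the intervals can be deleted afterwards.

## 3. Retiming the jumps

Fix a finite nonatomic measure $\rho$ on $[0,1]$ that dominates Lebesgue measure. Often $\rho$ can be Lebesgue measure itself. Put

$$H(t,x,p):=\sup_{u\in U_t}p\cdot f(t,x,u),\qquad G([\tau,\tau'],x):=G(\tau',x)-G(\tau,x).$$

For nondegenerate compact intervals, $I\to t$ means that both endpoints tend to $t$. We write $I\uparrow t$ if in addition $I\subset[0,t]$, and $I\downarrow t$ if in addition $I\subset[t,1]$.

**Definition 3.1.** A jump at $t$ is *regular* if there are a constant $L$ and a modulus $\omega$ such that, for all $I$ near $t$ and all $x,x'\in B$,

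$$\int_I\Big(K_f(\tau)+\sup_{u\in U_\tau}|f(\tau,0,u)|\Big)d\tau+|G(I,x)|\le L\rho(I),\tag{3.1}$$

$$|G(I,x)-G(I,x')|\le\min\{\rho(I)\,\omega(|x-x'|),\ \omega(\rho(I))\,|x-x'|\}.\tag{3.2}$$

A regular jump is *differentiable* if, for all $x\in B$ and $p\in\mathbb R^n$, the quotients $\rho(I)^{-1}\int_IH(\tau,x,p)\,d\tau$ and $\rho(I)^{-1}G(I,x)$ converge as $I\to t$ with $t\in I$. It is *strictly differentiable* if they converge without the restriction $t\in I$.

Suppose that $\sup_{U_t}|f(t,0,\cdot)|$ is integrable. Suppose also that $G$ is either $C^1$ or a finite sum $\sum a_k(t)G_k(x)$, with $a_k$ continuous of bounded variation and $G_k$ Lipschitz. Then every jump is regular for a suitable $\rho$. No continuity of $f$ or $U_t$ in time is needed.

Given a continuous function $q$, a regular jump $[a,b]$ and $s\in[a,b]$, define

$$\mathcal H(I,s):=\frac1{\rho(I)}\left[\int_IH(\tau,\bar y(s),q(s))\,d\tau-\int_a^sq(\sigma)\cdot G(I,\bar y(\sigma))\bar w(\sigma)\,d\sigma\right].$$

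Define $\mathcal H^u(I,s)$ in the same way, with $q(s)\cdot f(\tau,\bar y(s),u(\tau))$ in place of $H$. Then $\mathcal H^u\le\mathcal H$, and $\mathcal H^u$ is linear in $q$. By (3.1), both are Lipschitz in $q$, uniformly for $I$ near $t$.

Call $I$ *$\delta$-thick* if $\rho(I)\ge\delta\rho(\operatorname{co}(I\cup\{t\}))$. At a differentiable jump, $\mathcal H(I,s)$ has a limit $\mathcal H_t(s)$ as $I\to t$ with $t\in I$. The same limit is attained along $\delta$-thick intervals, for each $\delta>0$. Indeed, $\rho(I)\mathcal H(I,s)$ is additive in $I$, and a thick interval not containing $t$ is the difference of two intervals ending at $t$ whose measures are at most $\rho(I)/\delta$.

**The variation.** A *plan* at a regular jump is a list $(s_i,c_i)$, $i=1,\dots,N$, with $a\le s_1\le\dots\le s_N\le b$ and $c_i\in\{a,b\}$. We exclude $c_i=a$ if $t=0$, and $c_i=b$ if $t=1$. The plan is *ordered* if all indices with $c_i=a$ precede those with $c_i=b$.

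At each $s_i$ insert an idle interval $J_i$, regarded as a copy of $[0,1]$, in the order of the indices. We keep the notation $[a,b]$ for the enlarged jump, and let $s_i$ denote any point of $J_i$.

For small $\alpha\in[0,\infty)^N$ define a window $W=[\tau_0,\tau_N]\ni t$ by

$$\rho([\tau_0,t])=\sum_{c_i=a}\alpha_i,\qquad \rho([t,\tau_N])=\sum_{c_i=b}\alpha_i .$$

Cut $W$ into consecutive intervals $I_i=[\tau_{i-1},\tau_i]$ with $\rho(I_i)=\alpha_i$. Cut it a second time into intervals $I_i'$ with $\rho(I'_i)=\alpha_i$, now placing the indices with $c_i=a$ first and otherwise keeping the order. Thus $I_i'$ lies to the left of $t$ if $c_i=a$, and to the right if $c_i=b$. For an ordered plan, $I_i'=I_i$.

The clock $\theta_\alpha$ equals $\bar\theta$ outside $[a',b']:=\bar\theta^{-1}(W)$. On $[a',b']$ it starts from $\tau_0$, has slope $1$ on the copy of $I_i$ in $J_i$, and has slope $0$ elsewhere. In words, the jump pauses at $s_i$ during the time interval $I_i$. Note that $a'\to a$ and $b'\to b$ as $\alpha\to0$.

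Now fix plans at finitely many regular jumps, and let $\alpha$ collect all their parameters. Fix also finitely many conventional controls, including $\bar u$. Define $\kappa\in L^1$ as follows:

- near the selected jump times, $\kappa=1+K_f+\sup_{U_\tau}|f(\tau,0,\cdot)|$;
- elsewhere, $\kappa=1+K_f+\max|f(\tau,0,u(\tau))|$, the maximum being over the selected controls.

A *policy* is a triple $z=(\alpha,u,w)$ with $|f(\tau,0,u(\tau))|\le\kappa(\tau)$ a.e. Put $F_z:=F_{\theta_\alpha,u,w}$, $\bar z:=(0,\bar u,\bar w)$, and

$$d(z,z'):=|\alpha-\alpha'|+\int_{\{u\ne u'\}}\kappa\,d\tau+\|w-w'\|_{L^1}.$$

**Lemma 3.2.**

(i) *For $\alpha,\alpha'$ small and $w,w'$ bounded in $L^1$, we have $\int\sup_B|F_z-F_{z'}|\,ds\le L\,d(z,z')$.*

(ii) *As $d(z,\bar z)\to0$, we have $\int\operatorname{Lip}_B(F_z-\bar F)(s,\cdot)\,ds\to0$.*

(iii) *Let $u_i$ be conventional controls. Let $z=(\alpha,u,\bar w)$, where $u=u_i$ on $I_i$ and $u=\bar u$ outside the windows. Then, uniformly for $q$ in a compact subset of $C([0,S];\mathbb R^n)$,*

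$$\int_0^S q\cdot(F_z-\bar F)(s,\bar y(s))\,ds=\sum_i\alpha_i\big[\mathcal H^{u_i}(I_i,s_i)-\mathcal H^{\bar u}(I_i',c_i)\big]+o(|\alpha|).$$

*Proof.* It suffices to consider one jump.

(i) The drift part of $F_z$ equals $f(\bar\theta,x,u(\bar\theta))\dot{\bar\theta}$ where $\bar\theta\notin W$. It equals $f(\tau,x,u(\tau))$ on the copy of $I_i$, and it vanishes elsewhere. Replacing $\alpha$ by $\alpha'$ changes $W$ and each $I_i$ by a set of $\rho$-measure at most $L|\alpha-\alpha'|$. The same bound holds for the interval between $\theta_\alpha(s)$ and $\theta_{\alpha'}(s)$. Now apply (3.1).

(ii) The integral is at most

$$2\int_{W\cup\{u\neq\bar u\}}K_f\,d\tau+K_G\|w-\bar w\|_{L^1}+\omega(\rho(W))\|\bar w\|_{L^1}.$$

(iii) The inserted drift contributes $\sum_i\int_{I_i}q(s_i)\cdot f(\tau,\bar y(s_i),u_i)\,d\tau$.

The deleted drift acted on $[a',a]$ and $[b,b']$. There $(\bar y,q)$ differs by $o(1)$ from its value at $a$ and at $b$, respectively. By (3.1) it contributes $-\sum_i\int_{I_i'}q(c_i)\cdot f(\tau,\bar y(c_i),\bar u)\,d\tau+o(|\alpha|)$.

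On these two intervals the $G$ term changes by $O(|\alpha|)\int|\bar w|=o(|\alpha|)$. On the $J_i$ we have $\bar w=0$. At the remaining points $s\in(a,b)$,

$$G(\theta_\alpha(s),x)-G(t,x)=\sum_{i:\,c_i>s}G(I'_i,x)-\sum_{i:\,s_i>s}G(I_i,x).$$

Set $x=\bar y(s)$, pair with $q$ and $\bar w$, and integrate. Adding the contributions gives the formula. ∎

## 4. A maximum principle

Both theorems assert the existence of an absolutely continuous function $q$ such that

$$-\dot q(s)\in q(s)\,\partial^c_x\bar F(s,\bar y(s))\quad\text{a.e.},\tag{4.1}$$

$$q(s)\cdot f(\bar\theta(s),\bar y(s),\bar u(\bar\theta(s)))=H(\bar\theta(s),\bar y(s),q(s))\quad\text{a.e. on }\{\dot{\bar\theta}>0\},\tag{4.2}$$

$$q(s)\cdot G(\bar\theta(s),\bar y(s))w_0\le0\ \ \text{for all } s\in[0,S],\ w_0\in\mathcal K,\qquad q\cdot G(\bar\theta,\bar y)\bar w=0\ \text{ a.e.}\tag{4.3}$$

The new conditions involve

$$\Delta^-(s):=\liminf_{I\uparrow t}\,[\mathcal H(I,s)-\mathcal H(I,a)],\qquad \Delta^+(s):=\liminf_{I\downarrow t}\,[\mathcal H(I,s)-\mathcal H(I,b)].$$

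Define $\Delta_*^\pm(s)$ by restricting these lower limits to $\delta$-thick intervals and then taking the infimum over $\delta>0$. Clearly $\Delta^\pm\le\Delta^\pm_*$. At a differentiable jump we also consider

$$\mathcal H_t(s)\le\mathcal H_t(a)\quad\text{and}\quad\mathcal H_t(s)\le\mathcal H_t(b)\qquad\text{for all } s\in[a,b].\tag{4.4}$$

Comparisons with $a$ are always omitted if $t=0$, and comparisons with $b$ if $t=1$.

A closed convex cone $T$ is a *tent* to a set $Q$ at $\bar\psi$ if there is a continuous map $\Theta$, from a neighborhood of $0$ in $T$ into $Q$, with $\Theta(g)=\bar\psi+g+o(|g|)$. The tangent cone to a closed convex set is a tent.

**Theorem 4.1.** *Assume (H1)–(H3), and let $(\bar\theta,\bar u,\bar w,\bar y)$ be a minimizer. Write $C=\psi^{-1}(Q)$ with $\psi$ locally Lipschitz, and let $T$ be a tent to $Q$ at $\psi(\bar e)$. In each regular jump choose a point $s_t\in[a,b]$.*

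*Then there exist $\lambda\ge0$ and $\nu\in T^\circ$, not both zero, and a function $q$ satisfying (4.1)–(4.3) and*

$$(q(0),-q(S))\in\partial^c(\lambda h+\nu\cdot\psi)(\bar e),\tag{4.5}$$

*such that at every regular jump*

$$\Delta_*^-(s)\le0\ \ \text{for all } s\in[a,s_t],\qquad\Delta^+_*(s)\le0\ \ \text{for all } s\in[s_t,b].\tag{4.6}$$

*Moreover, (4.4) holds at every differentiable jump.*

The choice $\psi=\mathrm{id}$, $Q=C$ is allowed, and then $(\lambda,q)\neq0$. Lipschitz equality and inequality constraints are covered by taking $Q$ convex.

**Theorem 4.2.** *Assume (H1)–(H3), and let $(\bar\theta,\bar u,\bar w,\bar y)$ be a minimizer. In each regular jump choose points $a\le s_t^-\le s_t^+\le b$.*

*Then there exist $\lambda\ge0$ and $q$, with $\lambda+\|q\|_\infty>0$, satisfying (4.1)–(4.3) and*

$$(q(0),-q(S))\in\lambda\,\partial h(\bar e)+N_C(\bar e),\tag{4.7}$$

*such that $\Delta^-(s_t^-)\le0$ and $\Delta^+(s_t^+)\le0$ at every regular jump. Moreover, (4.4) holds at every strictly differentiable jump.*

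To recover [14, Theorem 4.2], take $\mathcal K=[0,\infty)$, parameterize by the graph completion, and set $p=q\circ\eta$, where $\eta$ is the reparameterization function of [14]. The sum rule and [14, Proposition 3.1] turn (4.1) into the measure-driven adjoint inclusion. The restriction of $(\bar y,q)$ to a jump supplies the arc required at each atom. The remaining conditions are (4.2), (4.3) and (4.7).

Suppose instead that $f$ is continuous, $K_f$ is bounded, $U_t$ is a fixed compact set, and $G$ is $C^1$. With $\rho$ equal to Lebesgue measure, every jump is strictly differentiable and

$$\mathcal H_t(s)=H(t,\bar y(s),q(s))-\int_a^sq\cdot G_t(t,\bar y)\bar w\,d\sigma .$$

Then (4.4) is the classical jump condition.

## 5. Proof of Theorem 4.1

We first isolate the topological argument. Put $\Psi=(h,\psi)$.

**Lemma 5.1.** *Let $Z$ be a convex cone in a Euclidean space, and let $\mathcal G$ be a compact set of linear maps from that space into the range space of $\Psi$. Suppose that, for every polytope $Y\subset Z$, every $\eta>0$ and all small $\varepsilon>0$, there are continuous maps $v\mapsto e_v$ and $v\mapsto\Gamma_v\in\mathcal G$ on $Y$ such that $e_v$ is the endpoint pair of a process and*

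$$|\Psi(e_v)-\Psi(\bar e)-\varepsilon\Gamma_vv|\le\eta\varepsilon .$$

*Then there exist $\Gamma\in\mathcal G$, $\lambda\ge0$ and $\nu\in T^\circ$, with $(\lambda,\nu)\ne0$, such that $(\lambda,\nu)\cdot\Gamma v\ge0$ for all $v\in Z$.*

*Proof.* Put $D=(-\infty,0)\times T$. If the conclusion fails, then by separation the convex cone $\Gamma Z-D$ is the whole space for every $\Gamma\in\mathcal G$.

Let $B_1$ be the closed unit ball of that space. A partition of unity on $\mathcal G\times B_1$ gives continuous maps $\hat v,\hat g$, with values in polytopes $Y\subset Z$ and $Y'\subset D$, such that

$$|\Gamma\hat v(\Gamma,r)-\hat g(\Gamma,r)-r|<\tfrac12\qquad\text{for all }(\Gamma,r)\in\mathcal G\times B_1.$$

For $v\in Y$ and $g=(g_0,g_1)\in Y'$ put

$$R(v,g)=\varepsilon^{-1}\big(h(e_v)-h(\bar e)-\varepsilon g_0,\ \psi(e_v)-\Theta(\varepsilon g_1)\big).$$

For $\eta=1/4$ and small $\varepsilon$ we have $|R(v,g)-(\Gamma_vv-g)|<1/2$. By Brouwer's theorem, the map

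$$(v,g,r)\mapsto\big(\hat v(\Gamma_v,r),\ \hat g(\Gamma_v,r),\ \operatorname{proj}_{B_1}(r-R(v,g))\big)$$

has a fixed point in $Y\times Y'\times B_1$. At this point $|r-R(v,g)|<1$, so the projection is inactive and $R(v,g)=0$. Hence $e_v\in C$ and $h(e_v)<h(\bar e)$, which contradicts optimality. ∎

**Step 1: reduction to finitely many conditions.** The triples $(\lambda,\nu,q)$ with $\lambda\ge0$, $\nu\in T^\circ$ and $|(\lambda,\nu)|=1$ that satisfy (4.1) and (4.5) form a compact set. We impose on it three families of closed conditions.

(a) For every conventional control $u$ and every $w\in L^1([0,S];\mathcal K)$,

$$\Lambda_{u,w}(q):=\int_0^S q\cdot(F_{\bar\theta,u,w}-\bar F)(s,\bar y(s))\,ds\le0 .$$

(b) The inequality in (4.3), for each pair $(s,w_0)$.

(c) For each regular jump, each conventional control $u$ and each permitted pair $(s,c)$,

$$\inf_{\delta>0}\ \liminf\ [\mathcal H^u(I,s)-\mathcal H(I',c)]\le0 .$$

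In (c) the lower limit is over *admissible* pairs of $\delta$-thick intervals tending to $t$. Admissible means that $I'$ lies to the left of $t$ if $c=a$ and to the right if $c=b$, and that $I=I'$ unless the jump is differentiable. At a differentiable jump all pairs $(s,c)$ are permitted. At other regular jumps we permit $c=a$ with $s\le s_t$, and $c=b$ with $s\ge s_t$.

These conditions imply the theorem. Conditions (a) and (b) give (4.2), by measurable selection, and (4.3), by taking $w=0$. Next, given $q$, $s$ and $\eta>0$, choose $u$ so that $q(s)\cdot f(\tau,\bar y(s),u(\tau))$ is within $\eta$ of its supremum for a.e. $\tau$ near $t$. Since $\rho$ dominates Lebesgue measure, $\mathcal H^u(I,s)\ge\mathcal H(I,s)-\eta$. Thus (c) gives (4.6) and (4.4).

By compactness it suffices to satisfy finitely many of the conditions. An instance of (b) becomes an instance of (a) if we insert an idle interval at $s$ and let $w$ equal $w_0$ there and $\bar w$ elsewhere.

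We are therefore given finitely many pairs $(u^l,w^l)$, with functionals $\Lambda_l$, and finitely many triples $(s_i,c_i,u_i)$. Arrange the triples into plans. These plans can be taken ordered at every jump that is not differentiable.

**Step 2: the variations.** Let $Z$ consist of the vectors $v=(\xi,\gamma,\alpha)$ with $\xi\in\mathbb R^n$, all $\gamma_l>0$ and all $\alpha_i>0$. Fix a polytope $Y\subset Z$. Let $\mathcal Q$ be the compact set of solutions of (2.1) with $A\in\mathcal A$ and $|q(S)|\le1$.

For an integer $M$, let $E_l$ be the set of times $\tau$ for which the fractional part of $M\tau$ lies in $[\varepsilon\sum_{k<l}\gamma_k,\ \varepsilon\sum_{k\le l}\gamma_k)$. Define the policy $z(v)=(\varepsilon\alpha,u,w)$ by

- $w=\bar w+\varepsilon\sum_l\gamma_l(w^l-\bar w)$;
- $u=u_i$ on $I_i$;
- $u=u^l$ on the part of $E_l$ outside the windows, and $u=\bar u$ elsewhere.

Let $y_v$ be its trajectory from $\bar y(0)+\varepsilon\xi$, and let $e_v$ be the endpoint pair.

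For fixed $\varepsilon$, as $M\to\infty$, we have $\int_{E_l}\varphi\to\varepsilon\gamma_l\int\varphi$. The convergence is uniform in $\gamma$ and for $\varphi$ in a compact subset of $L^1$. Apply this to $\kappa$ and to the functions

$$\tau\mapsto q(\sigma(\tau))\cdot\big[f(\tau,\bar y(\sigma(\tau)),u^l(\tau))-f(\tau,\bar y(\sigma(\tau)),\bar u(\tau))\big],\qquad q\in\mathcal Q,$$

set equal to zero on arbitrary windows. Here $\sigma$ is the inverse of $\bar\theta$, defined off a countable set. These functions form a compact family. Choose $M=M(\varepsilon)$ so that all the errors are at most $\varepsilon^2$.

Then $d(z(v),\bar z)=O(\varepsilon)$. By Lemma 3.2(i) and Gronwall's lemma, $y_v$ depends continuously on $v$ and $\|y_v-\bar y\|_\infty=O(\varepsilon)$. Put

$$\chi_i^{v,\varepsilon}(q):=\mathcal H^{u_i}(I_i,s_i)-\mathcal H^{\bar u}(I'_i,c_i).$$

Lemma 3.2(ii) lets us replace $y_v$ by $\bar y$ in the integral below, at a cost $o(\varepsilon)$. Lemma 3.2(iii) and the choice of $M$ then give, uniformly on $Y\times\mathcal Q$,

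$$\int_0^S q\cdot(F_{z(v)}-\bar F)(s,y_v)\,ds=\varepsilon\sum_l\gamma_l\Lambda_l(q)+\varepsilon\sum_i\alpha_i\chi_i^{v,\varepsilon}(q)+o(\varepsilon).\tag{5.1}$$

**Step 3: the linear maps.** The functionals $\mathcal H^{u_i}(I,s_i)-\mathcal H^{\bar u}(I',c_i)$ are bounded and equi-Lipschitz on $\mathcal Q$, hence precompact in $C(\mathcal Q)$. Consider all their limits along sequences of admissible pairs that tend to $t$ and are $\delta$-thick for some fixed $\delta>0$. Let $\mathcal X_i$ be the closed convex hull of these limits. It is compact and does not depend on $Y$.

On $Y$ the numbers $\alpha_i$ are bounded above and away from zero. The pairs $(I_i,I_i')$ are therefore uniformly thick. Consequently

$$\operatorname{dist}(\chi_i^{v,\varepsilon},\mathcal X_i)\to0\quad\text{as }\varepsilon\to0,\ \text{uniformly on }Y.\tag{5.2}$$

Let $\Pi=\mathcal A\times\partial^c\Psi(\bar e)\times\prod_i\mathcal X_i$, a compact convex set. For $\pi=(A,P,(\chi_i))\in\Pi$ define $\Gamma^\pi v=P(\xi,\zeta)$, where $\zeta\in\mathbb R^n$ is determined by

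$$q(S)\cdot\zeta=q(0)\cdot\xi+\sum_l\gamma_l\Lambda_l(q)+\sum_i\alpha_i\chi_i(q)\tag{5.3}$$

for all $q\in\mathcal Q$ that solve (2.1) with this $A$. The right side is linear in $q(S)$, so $\zeta$ is well defined. The map $\pi\mapsto\Gamma^\pi$ is continuous, and its range $\mathcal G$ is compact.

Fix $\eta>0$. For small $\varepsilon$ and each $v\in Y$, there is $\pi\in\Pi$ such that

$$\int_0^S|\bar F(s,y_v)-\bar F(s,\bar y)-A(y_v-\bar y)|\,ds<\eta\varepsilon,$$

$$|\Psi(e_v)-\Psi(\bar e)-P(e_v-\bar e)|<\eta\varepsilon,\qquad\|\chi_i-\chi_i^{v,\varepsilon}\|<\eta .$$

The first two inequalities follow from the mean value theorem and the upper semicontinuity of Clarke's Jacobian. For the first we also use measurable selection and dominated convergence. The third is (5.2).

These inequalities are convex in $\pi$ and open in $v$. A partition of unity therefore gives a continuous choice $\pi(v)$. Integrating $\frac d{ds}\,q\cdot(y_v-\bar y)$, and using (5.1) and (5.3), we find

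$$|\Psi(e_v)-\Psi(\bar e)-\varepsilon\Gamma^{\pi(v)}v|\le L\eta\varepsilon+o(\varepsilon),$$

with $L$ independent of $\eta$ and $\varepsilon$. Thus Lemma 5.1 applies.

**Step 4: the costate.** Let $\pi$ and $(\lambda,\nu)$ be given by Lemma 5.1. Put $(p_0,p_1)=(\lambda,\nu)P$, which belongs to $\partial^c(\lambda h+\nu\cdot\psi)(\bar e)$. Solve (2.1) with $q(S)=-p_1$, scaling $(\lambda,\nu)$ so that $q\in\mathcal Q$. By (5.3),

$$(p_0-q(0))\cdot\xi-\sum_l\gamma_l\Lambda_l(q)-\sum_i\alpha_i\chi_i(q)\ge0\qquad\text{on }Z .$$

Hence $q(0)=p_0$, $\Lambda_l(q)\le0$ and $\chi_i(q)\le0$.

Since $\chi_i\in\mathcal X_i$, the infimum of $\chi(q)$ over the limits $\chi$ that generate $\mathcal X_i$ is nonpositive. Because $\mathcal H^{\bar u}\le\mathcal H$, this gives (c) for the $i$th triple. Renormalizing $(\lambda,\nu,q)$ completes the proof. ∎

## 6. Proof of Theorem 4.2

The pairs $(\lambda,q)$ with $\lambda\ge0$ and $\lambda+\|q\|_\infty=1$ that satisfy (4.1) and (4.7) form a compact set. All the remaining conditions are closed. As in section 5, it suffices to treat finitely many pairs $(u^l,w^l)$ and plans at finitely many jumps.

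At a strictly differentiable jump the plan is arbitrary, and we must prove $\mathcal H_t(s_i)\le\mathcal H_t(c_i)$. At any other regular jump the plan is $(s_t^-,a),(s_t^+,b)$, with one entry omitted if $t$ is $0$ or $1$.

**Step 1: perturbed problems.** Adjoin the initial state $x_0$ to the policy $z$, and add $|x_0-x_0'|$ to the metric. A small closed ball $\mathcal Z$ about $\bar z$ is complete. On it the trajectories stay within $1/2$ of $\bar y$, and their endpoints $e_z$ are Lipschitz in $z$. Put

$$\varphi_j(e)=\max\{h(e)-h(\bar e)+j^{-2},\ d_C(e)\}.$$

By optimality, $\varphi_j(e_z)>0$ on $\mathcal Z$. Ekeland's theorem gives $z_j'$, with $d(z'_j,\bar z)\le1/j$, that minimizes $\varphi_j(e_z)+d(z,z_j')/j$.

Let $F_z^r$ be the mollification of $F_z$ in $x$ with radius $r$, and let $e^r_z$ be the corresponding endpoints. Put

$$\mathcal J^r(z)=\min_{e'\in B\times B}\big\{\varphi_j(e')+|e_z^r-e'|^2/r\big\}.$$

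As $r\to0$, $\mathcal J^r(z)\to\varphi_j(e_z)$ uniformly on $\mathcal Z$. Apply Ekeland's theorem to $\mathcal J^r+d(\cdot,z_j')/j$ and use the triangle inequality. This gives a point $z_j$, which tends to $z_j'$ as $r\to0$, such that

$$\mathcal J^r(z)\ge\mathcal J^r(z_j)-2d(z,z_j)/j\qquad\text{for all } z\in\mathcal Z.\tag{6.1}$$

Let $e'_j$ attain the minimum defining $\mathcal J^r(z_j)$. Fix $r=r_j\le1/j$ so small that $d(z_j,z_j')\le1/j$, $|e_j'-e_{z_j'}|\le1/j$ and $\varphi_j(e_j')>0$. Then

$$\zeta_j=(\zeta_j^0,\zeta_j^1):=2(e^r_{z_j}-e'_j)/r\in\partial\varphi_j(e_j').$$

By the max rule, $\zeta_j\in\lambda_j\partial h(e'_j)+(1-\lambda_j)\partial d_C(e_j')$ for some $\lambda_j\in[0,1]$. Moreover $\lambda_j=1$ unless $e_j'\notin C$. In the latter case $\partial d_C(e_j')$ consists of unit normals to $C$ at the points nearest to $e'_j$. Along a subsequence, therefore,

$$(\lambda_j,\zeta_j)\to(\lambda,\zeta)\ne0,\qquad\zeta\in\lambda\partial h(\bar e)+N_C(\bar e).$$

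**Step 2: the costate.** Write $z_j=(x_{0j},\alpha^j,u_j,w_j)$, and let $y_j$ be its mollified trajectory. Solve

$$-\dot q_j=q_j\,D_xF^r_{z_j}(s,y_j),\qquad q_j(S)=-\zeta_j^1 .$$

The second derivatives of $F^r_{z_j}$ in $x$ are integrably bounded. The first derivatives of $F^r_z-F^r_{z_j}$ near $y_j$ are bounded by $(L/r)\sup_B|F_z-F_{z_j}|$. Linearize (6.1), using $e_j'$ as a competitor in $\mathcal J^r(z)$ and applying Lemma 3.2(i). With a constant $L_j$ depending on $j$, we obtain

$$(q_j(0)-\zeta_j^0)\cdot(x_0-x_{0j})+\int_0^S q_j\cdot(F_z^r-F^r_{z_j})(s,y_j)\,ds\le\frac2j\,d(z,z_j)+L_j\,d(z,z_j)^2.\tag{6.2}$$

We have $y_j\to\bar y$ uniformly. By Lemma 3.2(ii), upper semicontinuity and dominated convergence, the $L^1$ distance from $D_xF^r_{z_j}(\cdot,y_j)$ to $\mathcal A$ tends to zero. Along a subsequence, $q_j$ thus converges uniformly to a solution $q$ of (4.1). Varying $x_0$ in (6.2) gives $|q_j(0)-\zeta^0_j|\le2/j$. This proves (4.7) and $(\lambda,q)\neq0$.

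Next use two kinds of variation in (6.2). First move $w_j$ infinitesimally towards $w^l$. Second, divide $[0,1]$ into $M$ intervals of equal $\kappa$-measure, replace $u_j$ by $u^l$ on one interval at a time, sum the $M$ inequalities, and let $M\to\infty$. Adding the two results gives

$$\int_0^S q_j\cdot\big(F^r_{(\alpha^j,u^l,w^l)}-F^r_{z_j}\big)(s,y_j)\,ds\le L/j .$$

In the limit, $\Lambda_l(q)\le0$.

**Step 3: the timing conditions.** Fix a jump and an index $i$ with $c_i=a$, and put $s_0=a$. Increase $\alpha^j_i$ by $\eta_j>0$, chosen so that $(1+L_j)\eta_j\to0$. The times $\tau_0,\dots,\tau_{i-1}$ move to the left across intervals $D_0,\dots,D_{i-1}$, each of $\rho$-measure $\eta_j$. The other times stay fixed. These intervals tend to $t$ as $j\to\infty$, and $D_0\subset[0,t]$.

Consider a time $\tau$ that lies in $D_k$ exactly for $k_1\le k\le k_2$. The old clock passed through $\tau$ on $J_{k_1}$, or just before $a$ if $k_1=0$. The new clock passes through it on $J_{k_2+1}$. At such times, redefine the control so that it maximizes $q(s_{k_2+1})\cdot f(\tau,\bar y(s_{k_2+1}),\cdot)$ to within $1/j$. The new policy $z$ satisfies $d(z,z_j)\le L\eta_j$.

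Bound the old drift term from above by $H$, and use (3.1) and the uniform convergence of $(y_j,q_j)$. The drift then contributes to the integral in (6.2) at least

$$\sum_{k<i}\int_{D_k}\big[H(\tau,\bar y(s_{k+1}),q(s_{k+1}))-H(\tau,\bar y(s_k),q(s_k))\big]d\tau-o(\eta_j).$$

For $k<i$, on the part of the jump between $s_k$ and $s_{k+1}$ outside the idle intervals, $G$ changes by $-G(D_k,\cdot)$. On the idle intervals and just before $a$, it changes by $O(\eta_j)$, and the integral of $|w_j|$ over these sets tends to zero. By (3.1), (3.2) and the convergence $w_j\to\bar w$ in $L^1$, the impulsive term contributes

$$-\sum_{k<i}\int_{s_k}^{s_{k+1}}q\cdot G(D_k,\bar y)\bar w\,ds+o(\eta_j).$$

Dividing (6.2) by $\eta_j$ yields

$$\limsup_{j\to\infty}\ \sum_{k=0}^{i-1}\big[\mathcal H(D_k,s_{k+1})-\mathcal H(D_k,s_k)\big]\le0.\tag{6.3}$$

For $i=1$ this gives $\Delta^-(s_1)\le0$. At a strictly differentiable jump the sum converges to $\mathcal H_t(s_i)-\mathcal H_t(a)$, for every $i$.

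If $c_i=b$, the times $\tau_i,\dots,\tau_N$ move to the right across intervals $D_i,\dots,D_N$, with $D_N\subset[t,1]$. Put $s_{N+1}=b$. The same computation gives (6.3) with the sum

$$\sum_{k=i}^N\big[\mathcal H(D_k,s_k)-\mathcal H(D_k,s_{k+1})\big].$$

For $i=N$ this gives $\Delta^+(s_N)\le0$. At a strictly differentiable jump it gives $\mathcal H_t(s_i)\le\mathcal H_t(b)$. ∎

## 7. Examples

In this section $\mu$ is scalar and nonnegative, $G$ is constant, there is no conventional control, and $\rho$ is Lebesgue measure. The reference measure is a single atom at $t=1/2$, and its jump is regular. A state $x$ satisfies $dx=d\mu$ and has prescribed endpoints. We label the points of the jump by the values of $x$.

**Example 7.1 (the timing conditions add information).** Minimize $X(1)$ subject to

$$dX=k(t,x)\sin(3\pi x)\,dt,\qquad X(0)=0,\quad x(0)=0,\quad x(1)=1 .$$

Here $1\le k\le2$, and $k$ is measurable in $t$ and $C^1$ in $x$ with bounded derivative.

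The unit atom satisfies all the conditions of [14], with $\lambda=1$, $q_X=-1$ and $q_x(t)=-3\pi\,|\int_{1/2}^tk(\tau,\bar x(\tau))\,d\tau|$. It is even optimal among feasible measures within total variation distance $1/3$, since $\sin(3\pi x)\ge0$ on $[0,1/3]\cup[2/3,1]$.

Every nontrivial multiplier has $\lambda>0$. Otherwise $q_X=0$, and $q_x$ is constant and vanishes by (4.3). At the point $x=1/2$ of the jump we therefore have $\Delta^\pm\ge\lambda>0$. Both theorems exclude the process. They are right to do so, since holding $x$ at $1/2$ gives a negative cost.

The remaining examples have the form

$$\text{minimize } h_0(X(1))+MY(1),\qquad dX=\Phi(t,x)\,dt,\quad dY=\operatorname{dist}(x,\Omega_t)\,dt,\quad X(0)=0,\ Y(0)=0 .$$

Here $h_0$ is Lipschitz with $h_0(0)=0$, and $\Phi$ is Lipschitz in $x$. The sets $\Omega_t$ are finite. Along the reference process, $\Phi=0$ and $\bar x(t)\in\Omega_t$.

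In each case, rounding $x(t)$ to the nearest point of $\Omega_t$ preserves monotonicity, and it changes $X(1)$ by at most $L\,Y(1)$. Hence the reference process is a minimizer for large $M$, provided that $h_0(X(1))\ge0$ for every nondecreasing $x(\cdot)$ with $x(t)\in\Omega_t$.

As before, every nontrivial multiplier satisfying (4.7) has $\lambda>0$. Also $q_X=-\lambda p$ with $p\in\partial h_0(0)$. Let $I$ lie on one side of $1/2$, let $c$ be the corresponding end of the jump, and let $s$ be a point whose value $x$ belongs to $\Omega_t$ on that side. Then

$$\mathcal H(I,s)-\mathcal H(I,c)=-\lambda\,p\cdot\frac1{|I|}\int_I\Phi(\tau,x)\,d\tau.\tag{7.1}$$

In Examples 7.2 and 7.3 the function $h_0$ is convex, so (4.5) with $\psi=\mathrm{id}$ and $T$ the tangent space to $C$ coincides with (4.7).

**Example 7.2 (the jump must be divided).** Let $x$ go from $0$ to $1$, and let $\Omega_t=\{0,1\}$. Put $\Phi=(x,0)$ for $t<1/2$ and $\Phi=(0,1-x)$ for $t>1/2$. Let

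$$h_0=\max\{X_1-2X_2,\ X_2-2X_1\}.$$

Rounded trajectories end on one of the two nonnegative half-axes, where $h_0\ge0$. Every $p\in\partial h_0(0)$ has $p_1+p_2=-1$. By (7.1), $\Delta^-(b)+\Delta^+(a)=\lambda>0$. So no costate satisfies both timing conditions on the whole jump.

**Example 7.3 (intervals ending at $t$ do not suffice).** Let $x$ go from $0$ to $2$, and let $X\in\mathbb R\times\mathbb R\times\mathbb C$. For $t<1/2$ put $\Omega_t=\{0\}$ and $\Phi=0$. For $t=1/2+r$ with $r>0$, put $\Omega_t=\{0,1,2\}$ and

$$\Phi(t,0)=(0,1,0),\qquad\Phi(t,1)=(1,0,e^{\mathrm i\ln r}),\qquad\Phi(t,2)=0 .$$

Interpolate linearly in $x$, and extend by constants outside $[0,2]$. Rounded trajectories end in the closed cone

$$\Sigma=\Big\{X:\ X_1,X_2\ge0,\ \ |X_3|=\Big|\int_{X_2}^{X_1+X_2}e^{\mathrm i\ln r}dr\Big|\Big\}.$$

The integrand has the primitive $re^{\mathrm i\ln r}/(1+\mathrm i)$, of modulus $r/\sqrt2$. On an interval $[X_2,2X_2]$ its argument varies by $\ln 2$. Hence, on $\Sigma$ with $X_1>0$,

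$$\begin{aligned}X_2=X_1&\ \Longrightarrow\ |X_3|\ge X_1\cos(\tfrac12\ln2)>0.9X_1,\\ X_2=X_1/8&\ \Longrightarrow\ |X_3|\le\tfrac{5}{4\sqrt2}X_1<0.9X_1.\end{aligned}\tag{7.2}$$

Take $h_0=|X_3|-0.9X_2+|X_1-X_2|$. On $\Sigma$, for fixed $X_2$, the quantity $|X_3|$ is $1$-Lipschitz in $X_1$. So $h_0\ge0$ on $\Sigma$ by (7.2).

Each $p\in\partial h_0(0)$ has $p_1+p_2=-0.9$ and $|p_3|\le1$. The delay condition at $x=0$ forces $p_2\ge0$, and hence $p_1\le-0.9$. At $x=1$, the expression (7.1) is then at least $\lambda(0.9-1/\sqrt2)>0$ for every $I=[1/2,1/2+r]$. Thus Theorem 4.1, with $s_t=a$, becomes false if thick intervals are replaced by intervals ending at $t$.

**Example 7.4 (limiting subgradients do not allow two points on each side).** Let $\Phi_0$ be the function $\Phi$ of Example 7.3, and let $x$ go from $-2$ to $2$. Put

$$\Phi=\begin{cases}(\Phi_0(t,x),\,0),&t>1/2,\\ (0,\,\Phi_0(1-t,-x)),&t<1/2,\end{cases}\qquad\Omega_t=\begin{cases}\{0,1,2\},&t>1/2,\\ \{-2,-1,0\},&t<1/2.\end{cases}$$

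Rounded trajectories end in $\Sigma\times\Sigma$. For $R\ge0$ define

$$P_R=\{X_1=R,\ X_2=R/8,\ 0.9R\le|X_3|\le R\}\ \cup\ \{X_1=X_2=R,\ |X_3|\le0.9R\},$$

$$T_R=\{0\le X_1\le4R,\ 0\le X_2\le R/2,\ |X_3|\le X_1\}\ \cup\ \{X_1=4R,\ 0\le X_2\le4R,\ |X_3|\le3.6R\}.$$

The set

$$\mathcal D=\bigcup_{R\ge0}\big[(P_R\times T_R)\cup(T_R\times P_R)\big]$$

is a closed cone. By (7.2) it meets $\Sigma\times\Sigma$ only at $0$. Let $\ell$ be the sum of the coordinates $X_1$ and $X_2$ of both factors. By compactness there is $\delta>0$ such that $h_0:=d_{\mathcal D}-\delta\ell$ is nonnegative on $\Sigma\times\Sigma$.

Put $V_1=\{(1,0,\zeta):|\zeta|\le1\}$ and $V_2=\{(0,1,0)\}$. Placing either set in either factor gives four sets $V$. We claim that at each nonzero point of $\mathcal D$, one of them has the property that small steps in all its directions remain in $\mathcal D$.

By symmetry, consider $(X,X')\in P_R\times T_R$ with $R>0$.

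- If $X_1'<4R$, use $V_1$ in the second factor.
- If $X'_1=4R$ and $X'\notin P_{4R}$, use $V_2$ in the second factor.
- If $X'\in P_{4R}$, then $(X,X')\in T_{4R}\times P_{4R}$ and $X_1=R<16R$. Use $V_1$ in the first factor.

This proves the claim. It follows that every Fréchet normal $\mathbf n$ to $\mathcal D$ at a nonzero point satisfies $\max_{v\in V}\mathbf n\cdot v\le0$ for one of the four sets.

The same holds at the origin. Indeed, take $v\in V_1$ maximizing $\mathbf n\cdot(v,0)$. Then $(v+\beta(0,1,0),\,0)\in P_1\times T_1$ for $\beta=1/8$ or $\beta=1$, and $\mathbf n$ is nonpositive on this vector. Passing to limits, the property holds for every $\mathbf n\in N_{\mathcal D}(0)$.

Now $\partial h_0(0)\subset N_{\mathcal D}(0)-\delta\nabla\ell$, and $\ell=1$ on each $V$. So every $p\in\partial h_0(0)$ satisfies $p\cdot v\le-\delta$ throughout one of the four sets.

The averages in (7.1), for $x=-1,0$ on the left and $x=0,1$ on the right, lie in these four sets, one in each. For every multiplier satisfying (4.7), at least one of the four corresponding numbers $\Delta^\pm$ is therefore at least $\lambda\delta>0$.

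All four points are compatible with dividing the jump at $x=0$. Hence Theorem 4.2 cannot be extended to two prescribed points on each side, and $\partial^c$ cannot be replaced by $\partial$ in Theorem 4.1.

## References

[1] M. S. Aronna, M. Motta, and F. Rampazzo, *A higher-order maximum principle for impulsive optimal control problems*, SIAM J. Control Optim., 58 (2020), pp. 814–844.

[2] A. Arutyunov, D. Karamzin, and F. L. Pereira, *Optimal Impulsive Control: The Extension Approach*, Springer, 2019.

[3] A. Bressan, *On the intersection of a Clarke cone with a Boltyanskii cone*, SIAM J. Control Optim., 45 (2007), pp. 2054–2064.

[4] A. Bressan and F. Rampazzo, *On differential systems with vector-valued impulsive controls*, Boll. Un. Mat. Ital. B (7), 2 (1988), pp. 641–656.

[5] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, 1983.

[6] F. H. Clarke, P. D. Loewen, and R. B. Vinter, *Differential inclusions with free time*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 5 (1988), pp. 573–593.

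[7] F. H. Clarke and R. B. Vinter, *Applications of optimal multiprocesses* and *Optimal multiprocesses*, SIAM J. Control Optim., 27 (1989), pp. 1048–1071 and 1072–1091.

[8] G. Fusco and M. Motta, *Impulsive optimal control problems with time delays in the drift term*, Math. Control Relat. Fields, 14 (2024), pp. 1306–1333.

[9] H. Halkin, *Necessary conditions for optimal control problems with differentiable or nondifferentiable data*, in Lecture Notes in Math. 680, Springer, 1978.

[10] F. L. Pereira and G. N. Silva, *Necessary conditions of optimality for vector-valued impulsive control problems*, Systems Control Lett., 40 (2000), pp. 205–215. (An earlier extension of [14] to vector measures.)

[11] B. M. Miller and E. Ya. Rubinovich, *Impulsive Control in Continuous and Discrete-Continuous Systems*, Kluwer, 2003.

[12] R. W. Rishel, *An extended Pontryagin principle for control systems whose control laws contain measures*, SIAM J. Control, 3 (1965), pp. 191–205.

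[13] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[14] G. N. Silva and R. B. Vinter, *Necessary conditions for optimal impulsive control problems*, SIAM J. Control Optim., 35 (1997), pp. 1829–1846.

[15] H. J. Sussmann, *Generalized differentials, variational generators, and the maximum principle with state constraints*, in Lecture Notes in Math. 1932, Springer, 2008.

[16] R. B. Vinter, *Optimal Control*, Birkhäuser, 2000.

[17] J. Warga, *Necessary conditions without differentiability assumptions in optimal control*, J. Differential Equations, 18 (1975), pp. 41–62.
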